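# SHARP REMAINDER DETERMINATION FOR THE GUARANTEED CONVERGENCE RATE OF THE LMS ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract** The worst-case shortfall is determined in the estimate μα of the almost sure convergence rate of the homogeneous LMS algorithm. Here μ is a small gain and α is the least eigenvalue of the regressor covariance. The regressors are bounded, stationary and ergodic, and their outer products have finite long-run variance σ². If α is simple, the shortfall is at most of order μ². If α is repeated, it is at most

$$\Big(\frac{\sigma^2}{2\pi^2}+o(1)\Big)\frac{\mu^2\log^2(1/\mu)}{\log\log(1/\mu)},$$

and neither the order nor the constant can be reduced. For each positive definite covariance of the latter kind, fixed regressor processes with smooth spectra come arbitrarily close to this bound along a sequence of gains. In two dimensions they may be taken pairwise independent. No shift structure is imposed on the regressors.

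**Keywords** adaptive systems; LMS algorithm; convergence rate; Lyapunov exponent; pairwise independence.

## 1. INTRODUCTION

When the LMS algorithm is driven by a sequence $X_k$ of regression $N$-vectors and there are no disturbances, its parameter error obeys

$$v_{k+1}=(I-\mu A_k)v_k,\qquad A_k=X_kX_k'. \tag{1.1}$$

For bounded, stationary and ergodic regressors and small μ, the subadditive ergodic theorem supplies a nonrandom almost sure rate

$$r(\mu)=-\lim_{k\to\infty}k^{-1}\log\|(I-\mu A_k)\cdots(I-\mu A_1)\|. \tag{1.2}$$

Let α > 0 be the least eigenvalue of $\bar A=EA_k$. Bitmead, Anderson and Ng (1984) showed that $r(\mu)\ge\mu\alpha-o(\mu)$, and proposed that inputs be designed to maximize α. Besides boundedness and ergodicity, they required only that each entry of $A_k-\bar A$ have a spectral density $f^{ij}$ twice differentiable at zero. Optimizing the block length in their argument gives the remainder $O(\mu^{4/3})$. Our question is how small this remainder can be made under the same hypotheses.

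Two lines of later work bear on the question. The first strengthens the assumptions on dependence. Guo and Ljung (1995) treat exponential stability under mixing conditions, Moustakides (1998) gives first-order rates for Markov data, and Huang et al. (2002) give a second-order analysis for geometrically ergodic chains. For independent matrices near the identity, fluctuations of size μ affect the exponent at order μ² (Comtet et al. (2013)). A spectral hypothesis alone does not give access to these theories.

The second line uses only correlations. It begins with the Rademacher–Menshov inequality, in which the mean square maximum of $n$ orthogonal partial sums carries a factor $\log^2n$. Lewko and Lewko (2012) and Lyons and Yang (2013) extended the inequality to square variation and to iterated sums, with the same sharp factor. Narayanan (2018) showed that pairwise independent signs attain it. These results concern sums, and do not determine the growth of a long matrix product.

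We shall show that the scale appropriate to the product is

$$\psi(\mu)=\mu^2L^2/\Lambda,\qquad L=\log(1/\mu),\quad \Lambda=\log L, \tag{1.3}$$

and shall find its best coefficient. Section 2 gives the improved guarantee. Section 3 constructs regressors which show that no further improvement is possible when α is repeated. The lemmas are proved in the appendix.

## 2. REMAINDER QUANTIFICATION

Write $\xi_k=A_k-\bar A$ and $S_m=\xi_1+\dots+\xi_m$. We assume that $X_k$, $k\in\mathbb Z$, is bounded, stationary and ergodic, that α > 0, and that

$$m^{-1}E\|S_m\|_F^2\to\sigma^2<\infty. \tag{2.1}$$

Here $\|\cdot\|_F$ is the Frobenius norm, while $\|\cdot\|$ is the operator norm. By Fejér's theorem, the spectral hypothesis above implies (2.1) with $\sigma^2=2\pi\sum_{i,j}f^{ij}(0)$. Products are always ordered with later factors on the left.

We first dispose of times shorter than 1/μ and of the faster modes. Let $P$ be the orthogonal projection onto the α-eigenspace of $\bar A$, and put

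$$\nu=\mu/(1-\mu\alpha),\qquad \mathcal C=\{T:\ TP=PT=P,\ \|T\|\le1\}.$$

Divide time into blocks of length $m_0$, the power of two in $[1/\mu,2/\mu)$. Over block $i$, let $\Phi^{(i)}$ be the product of the matrices $(I-\mu A_k)/(1-\mu\alpha)$ and let $S^{(i)}$ be the sum of the $\xi_k$.

**Lemma 1**

For small μ there are matrices $Y_i$, jointly stationary with the blocks, such that $\|Y_i\|\le1/2$ and

$$B_i:=(I+Y_{i+1})^{-1}\Phi^{(i)}(I+Y_i)=e^{H_i}(T_i+R_i), \tag{2.2}$$

where $H_i=-\nu PS^{(i)}P$, $T_i\in\mathcal C$ and $E\|R_i\|=O(\mu L)$. If α is simple, then also $E\log\|B_i\|\le O(\mu)$.

The central step is a deterministic inequality for products of the form (2.2). Take integers $b\ge2$ and $n\ge1$. Split $\{1,\dots,b^n\}$ into $b$ equal intervals, split each of these likewise, and continue down to singletons. For an interval $J$ of this family put $H_J=\sum_{i\in J}H_i$. If $J$ has successive parts $J_1,\dots,J_b$, put

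$$M_J=\sqrt2\,\max_{a\le b}\|H_{J_1}+\dots+H_{J_a}\|_F .$$

**Lemma 2**

Let $B_i=e^{H_i}(T_i+R_i)$, with $H_i=PH_iP$ symmetric and $T_i\in\mathcal C$. For every λ > 0,

$$\log\|B_{b^n}\cdots B_1\|\le\Big\|\sum_iH_i\Big\|+e^{1+\lambda}\sum_i\log(1+\|R_i\|)+\Big(\frac n{4\lambda}+10be^{1+\lambda}\Big)\sum_JM_J^2, \tag{2.3}$$

the last sum being over the intervals which are not singletons.

The freedom to take λ large will produce the denominator in (1.3). To estimate $M_J$ we use a block version of the Rademacher–Menshov inequality with its known asymptotic constant (see Bennett (1977), Mathias (1993)).

**Lemma 3**

Let $\gamma_b=2+\pi^{-1}\log b$. For fixed $b$, as $\ell\to\infty$,

$$E\max_{a\le b}\|S_{a\ell}\|_F^2\le(\gamma_b^2\sigma^2+o(1))\,b\ell. \tag{2.4}$$

Together these lemmas give the guarantee.

**Theorem 1**

For bounded, stationary, ergodic regressors satisfying α > 0 and (2.1),

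$$r(\mu)\ge\mu\alpha-\Big(\frac{\sigma^2}{2\pi^2}+o(1)\Big)\psi(\mu)\qquad(\mu\to0). \tag{2.5}$$

If α is simple, then $r(\mu)\ge\mu\alpha-O(\mu^2)$. The error terms depend on the process only through $\bar A$, the bound on $|X_k|$ and the sequence $E\|S_m\|_F^2$.

**Proof**

The matrices $I+Y_i$ and their inverses are bounded, so they do not alter the exponent. Subadditivity therefore gives, for every $k$,

$$\mu\alpha-r(\mu)\le(km_0)^{-1}E\log\|B_k\cdots B_1\|. \tag{2.6}$$

For simple α, take $k=1$ and apply Lemma 1.

In general, fix $b$ and let $n$ be least such that $m=m_0b^n\ge\mu^{-2}$. Then $n=L/\log b+O(1)$. Apply Lemma 2 with $\lambda=\Lambda-2\log\Lambda$, so that $e^\lambda=L/\Lambda^2$. Take expectations and divide by $m$.

The first term of (2.3) contributes $O(\mu m^{-1/2})=O(\mu^2)$. The second contributes $O(e^\lambda\mu^2L)=o(\psi)$. Each part of an interval $J$ covers at least 1/μ time steps, so Lemma 3 applies uniformly on all $n$ levels and gives

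$$m^{-1}E\sum_JM_J^2\le(2\gamma_b^2\sigma^2+o(1))\mu^2n .$$

Since $e^\lambda=o(n/\lambda)$, we obtain from (2.6)

$$\mu\alpha-r(\mu)\le\Big(\frac{\sigma^2\gamma_b^2}{2\log^2b}+o(1)\Big)\psi(\mu).$$

The integer $b$ is arbitrary and $\gamma_b/\log b\to1/\pi$, which proves (2.5). ∇∇∇

When $\bar A=\alpha I$, boundedness can be replaced by $E|X_k|^4<\infty$ at the cost of a factor 4 in the constant. To see this, apply Lemma 2 directly with $H_k=-\nu\xi_k$, $B_k=I+H_k$ and $T_k=I$. Expansion of the exponential gives $\log(1+\|R_k\|)\le4\|H_k\|^2$, and the argument above goes through with $m_0=1$ and $n\sim2L/\log b$. This covers Gaussian regressors with covariance αI which satisfy (2.1).

## 3. WORST-CASE INPUT DESIGN

A repeated least eigenvalue is a natural outcome of maximizing α. It occurs for a transversal filter with white input, and for any regressor which has been whitened. We now show that in the repeated case (2.5) cannot be improved.

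We begin with $N=2$. Let

$$Z_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z(x)=x^1Z_1+x^2Z_2 .$$

A *letter* is a pair of signs $\epsilon=(\epsilon^1,\epsilon^2)$, and we write $\epsilon^3=\epsilon^1\epsilon^2$. Given a sequence of letters, define $X_k$ by

$$X_kX_k'=\tfrac12I-\tfrac1{2\sqrt2}Z(\epsilon_k),$$

choosing the signs of the $X_k$ by independent fair tosses. The eight possible regressors are the vertices of a regular octagon on the unit circle. We have

$$I-\mu A_k=(1-\mu/2)(I+\kappa Z(\epsilon_k)),\qquad \kappa=\frac{\mu}{\sqrt2\,(2-\mu)}. \tag{3.1}$$

A *word* is a random string of letters, of fixed length ℓ, whose law is unchanged by negating all the $\epsilon^1_k$ or all the $\epsilon^2_k$. Its matrix and its three spectra are

$$\Pi=\prod_{k=1}^{\ell}(I+\kappa Z(\epsilon_k)),\qquad h^c(\omega)=\frac1\ell E\Big|\sum_{k=1}^\ell\epsilon_k^ce^{ik\omega}\Big|^2,\quad c=1,2,3,\ |\omega|\le\pi.$$

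Take countably many words, one of length one, with lengths $\ell_j$ and positive weights $\rho_j$ summing to one. Their *concatenation* is the stationary version of a sequence of independent words, type $j$ being drawn with probability proportional to $\rho_j/\ell_j$. The mean word length is finite, and type $j$ occupies a fraction $\rho_j$ of the time. The current type, string and position form an irreducible, aperiodic, positive recurrent Markov chain. The concatenation is therefore strongly mixing.

Negating $\epsilon^1$ conjugates Π by $Z_2$, and negating $\epsilon^2$ conjugates it by $Z_1$. The law of Π is thus invariant under conjugation by the right-angle rotation $Z_1Z_2$. For a unit vector $v$ we have $|\Pi v|\,|\Pi Z_1Z_2v|\ge\det\Pi$, and so every word satisfies

$$\ell^{-1}E\log|\Pi v|\ge\tfrac12\log(1-2\kappa^2)=-O(\mu^2). \tag{3.2}$$

Conditioning successively on the preceding words, and using the law of large numbers for their lengths, gives

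$$-r(\mu)\ge\log(1-\mu/2)+\sum_j\frac{\rho_j}{\ell_j}\inf_{|v|=1}E\log|\Pi_jv|. \tag{3.3}$$

Hence the growth produced by one type of word cannot be undone by the others, apart from $O(\mu^2)$.

The next lemma supplies a word with large growth and controlled spectra. Its partial sums rise to a logarithmic peak, trace a small square there, and descend. The rise and descent cancel each other, but they magnify the commutator generated by the square.

**Lemma 4**

Fix $\beta,\rho\in(0,1)$. For every sufficiently small μ there is a word such that

$$\rho h^c(\omega)\le\beta\,\mathbf 1\{\mu^3\le|\omega|\le\mu^{1/2}\}+13\rho,\qquad c=1,2,3, \tag{3.4}$$

and whose matrix at the gain μ satisfies

$$\frac\rho\ell\inf_{|v|=1}E\log|\Pi v|\ge(\beta-o(1))\frac{\psi(\mu)}{4\pi^2}. \tag{3.5}$$

It remains to conceal such words from all pairwise statistics. Both the logarithmic peak and the cancellation of correlations by mixing in other laws, including balanced strings, have counterparts in the scalar finite-horizon example of Narayanan (2018). Here we need a stationary version which loses nothing in the constant.

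**Lemma 5**

For each $\beta\in(0,1)$ there is an $\eta\in(0,1)$ with the following property. Suppose that countably many words with weights $\rho_j$ are given, and that for $c=1,2,3$ the function $\sum_j\rho_jh_j^c$ is continuous away from zero and satisfies

$$\sum_j\rho_jh_j^c(\omega)\le\beta\,\mathbf 1\{|\omega|\le\eta\}+\eta. \tag{3.6}$$

Then further words, one of length one, can be added so that the weights sum to one and the letters of the concatenation are uniform and pairwise independent.

Let $\mathcal O$ denote the class of stationary, strongly mixing, pairwise independent regressor sequences which are uniform on the octagon. Every member has $\bar A=I/2$ and $E\|S_m\|_F^2=m/2$, so that $\sigma^2=1/2$. All the spectral densities $f^{ij}$ are constant.

**Theorem 2**

(a) As μ → 0,

$$\sup_{\mathcal O}\,\big(\mu/2-r(\mu)\big)=\Big(\frac1{4\pi^2}+o(1)\Big)\psi(\mu).$$

(b) For every β < 1 there is a single member of $\mathcal O$ with

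$$\limsup_{\mu\to0}\frac{\mu/2-r(\mu)}{\psi(\mu)}\ge\frac\beta{4\pi^2}.$$

**Proof**

The upper bound in (a) is Theorem 1, which is uniform over $\mathcal O$. For the lower bound, fix $\beta\in(0,1)$ and take η from Lemma 5. For small μ, the word of Lemma 4 with weight $\rho=\eta/13$ satisfies (3.6). Complete it by Lemma 5. In (3.3), use (3.5) for this word and (3.2) for the others. This gives

$$\mu/2-r(\mu)\ge(\beta-o(1))\psi(\mu)/(4\pi^2),$$

and (a) follows because β is arbitrary.

For (b), put $\rho_j=2^{-j}\eta/13$ for $j\ge1$. Choose gains successively, with $\mu_1^{1/2}\le\eta$ and $\mu_{j+1}^{1/2}<\mu_j^3$, and so small that Lemma 4 holds for $(\beta,\rho_j,\mu_j)$ with its $o(1)$ term below $1/j$. The frequency bands in (3.4) are disjoint and shrink to zero. Thus (3.6) holds, and the series converges uniformly away from zero. Complete this family by Lemma 5 and apply the preceding estimate at each $\mu_j$. ∇∇∇

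For comparison, the fully independent member of $\mathcal O$ satisfies $E|v_{k+1}|^2=(1-\mu+\mu^2/2)E|v_k|^2$. Its shortfall is at most $O(\mu^3)$, although its pairwise distributions are exactly those of the examples.

The construction extends to every covariance with a repeated least eigenvalue.

**Corollary**

Let $\bar A$ be positive definite with repeated least eigenvalue α, and let β < 1. There is a bounded, stationary, ergodic regressor sequence with $EX_kX_k'=\bar A$, for which the $f^{ij}$ are trigonometric polynomials, $\sigma^2>0$, and

$$\limsup_{\mu\to0}\frac{\mu\alpha-r(\mu)}{\psi(\mu)}\ge\beta\,\frac{\sigma^2}{2\pi^2}.$$

**Proof**

After an orthogonal change of basis, $\bar A=\mathrm{diag}(\alpha,\alpha,\lambda_3,\dots,\lambda_N)$. Let $X_i^0$ be the process of Theorem 2(b), with rate $r_0$. Divide time into frames of length $n=N-1$, with a uniformly random phase. In frame $i$ present the vectors

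$$\sqrt{2n\alpha}\,(X_i^0,0),\quad \sqrt{n\lambda_3}\,e_3,\ \dots,\ \sqrt{n\lambda_N}\,e_N$$

in an independent, uniformly random order. The resulting sequence is stationary and ergodic.

Given the phase, each $A_k$ has mean $\bar A$ and any two frames are independent. The covariances of $A_k$ therefore vanish at lags of $n$ or more. Summation over frames gives $\sigma^2=(2n\alpha)^2/(2n)=2n\alpha^2$. The first coordinate plane is invariant under (1.1), so $r(\mu)\le r_0(2n\alpha\mu)/n$. The upper limit is thus at least $\beta n\alpha^2/\pi^2$, as claimed. ∇∇∇

## 4. CONCLUSIONS

For bounded ergodic regressors under the spectral hypothesis of Bitmead, Anderson and Ng, the guaranteed remainder has been reduced to $(\sigma^2/2\pi^2+o(1))\psi(\mu)$. Its coefficient equals $\pi^{-1}\sum_{i,j}f^{ij}(0)$, and the factor $\pi^{-1}$ is best possible for every covariance with a repeated least eigenvalue. Consequently, a guarantee $\mu\alpha-O(\mu^2)$ holds for all such processes with a given covariance if and only if α is simple.

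The first-order design criterion is unaffected, since $\psi(\mu)=o(\mu)$. At the next order, even exact knowledge of all pairwise distributions does not justify the predictions of independence theory.

Our results concern the shortfall only, and do not limit how much faster than μα the algorithm may converge. For a fixed process the examples are extremal along a sequence of gains. We have not shown that the same constant can be approached by tapped delay line regressors.

## Appendix

### Proof of Lemma 1

Below, $C$ denotes constants independent of μ. Put $G=I-\nu(\bar A-\alpha I)$. For small μ we have $0\le G\le I$ and $GP=PG=P$. Let

$$\Phi_m=\prod_{k=1}^m(G-\nu\xi_k),\qquad \Delta_m=\Phi_m-G^m=-\nu\sum_{k=1}^mG^{m-k}\xi_k\Phi_{k-1}.$$

For $k\le m_0$ we have $\|\Phi_k\|\le C$ and $\|\Phi_k-\Phi_{k-1}\|\le C\mu$. For $m\le m_0$, summation by parts then yields

$$\|\Delta_m+\nu S_m\|\le C\mu^2\Big(m\|S_m\|+\sum_{k<m}\|S_k\|\Big).$$

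By (2.1),

$$E\|\Delta_m+\nu S_m\|^2\le C\mu^4m^3,\qquad E\|\Delta_m\|^2\le C\mu^2m. \tag{A.1}$$

Put $U_m=P(\Delta_m+\nu S_m)P$, and let a tilde denote a shift by $m$ steps. Then

$$U_1=0,\qquad U_{2m}=U_m+\tilde U_m+P\tilde\Delta_m\Delta_mP. \tag{A.2}$$

By (A.1), each doubling increases $E\|U_m\|/m$ by at most $C\mu^2$. Hence $E\|U_{m_0}\|\le C\mu L$.

We next remove the coupling to the other eigenspaces. Let $Q=I-P$, $\Gamma=G^{m_0}$ and $\Gamma_1=Q\Gamma Q$. There is a δ > 0, depending only on $\bar A$, with $\|\Gamma_1\|\le1-4\delta$. Write $\Phi^{(i)}=\Gamma+\Delta^{(i)}$. Let $D_i=\Delta^{(i)}$ if $\|\Delta^{(i)}\|\le\delta$, and $D_i=0$ otherwise. Define

$$Y_i=\sum_{j\ge0}\Gamma_1^jQD_{i-1-j}P-\sum_{j\ge0}PD_{i+j}Q\Gamma_1^j .$$

Then $\|Y_i\|\le1/2$, $E\|Y_i\|^2\le C\mu$, and

$$Y_{i+1}\Gamma-\Gamma Y_i=QD_iP+PD_iQ .$$

Expand $B_i$ to first order and use $\|\Delta^{(i)}-D_i\|\le\|\Delta^{(i)}\|^2/\delta$. This gives

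$$B_i=T_i+P\Delta^{(i)}P+\hat R_i,\qquad T_i=\Gamma+QD_iQ\in\mathcal C,\qquad E\|\hat R_i\|\le C\mu. \tag{A.3}$$

Here $P\Delta^{(i)}P-H_i$ has the law of $U_{m_0}$. The matrix $H_i$ is bounded, $E\|H_i\|^2\le C\mu$, and $e^{H_i}T_i=T_i+H_i+O(\|H_i\|^2)$. This proves (2.2).

Now let $P=ee'$ with $|e|=1$, and put $x_i=e'\Delta^{(i)}e$. By (A.3),

$$\|B_i\|\le\max(|1+x_i|,1-3\delta)+\|\hat R_i\|\le1+x_i+Cx_i^2+\|\hat R_i\|.$$

It therefore suffices to show $Ex_i=O(\mu)$. Put $s_m=E|S_me|^2$. By (A.1) and the symmetry of $\tilde S_m$,

$$E\,e'\tilde\Delta_m\Delta_me=\nu^2(s_{2m}/2-s_m)+O(\mu^3m^2).$$

Since $Ex_i=E\,e'U_{m_0}e$, the recursion (A.2) gives

$$Ex_i=\frac{\nu^2m_0}2\sum_{m=1,2,4,\dots,m_0/2}\Big(\frac{s_{2m}}{2m}-\frac{s_m}m\Big)+O(\mu^3m_0^2).$$

The sum telescopes, and $Ex_i=O(\mu)$.

### Proof of Lemma 2

Let $d(V)$ be the operator norm distance from $V$ to $\mathcal C$. The set $\mathcal C$ contains $I$ and is closed under multiplication. Its members commute with every matrix $K=PKP$. Consequently

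$$\|V\|\le1+d(V),\qquad 1+d(V_1V_2)\le(1+d(V_1))(1+d(V_2)).$$

For symmetric $K=PKP$ we also have

$$d(e^{-K}Ve^K)\le e^{\lambda_{\max}(K)-\lambda_{\min}(K)}d(V)\le e^{\sqrt2\|K\|_F}d(V).$$

Put $\Psi_J=e^{-H_J}\prod_{i\in J}B_i$. Fix an interval $J$ with parts $J_a$, and write $M=M_J$, $K_0=0$ and $K_a=H_{J_1}+\dots+H_{J_a}$. Then

$$\Psi_J=\prod_{a=1}^b\big[e^{-K_a}e^{K_a-K_{a-1}}e^{K_{a-1}}\big]\big[e^{-K_{a-1}}\Psi_{J_a}e^{K_{a-1}}\big].$$

The exponents in the first bracket sum to zero, and their norms sum to at most $3M$. That bracket is therefore within $e^{3M}-1-3M\le e^{9M^2}-1$ of $I$. With $y_a=d(\Psi_{J_a})$ we get

$$1+d(\Psi_J)\le e^{9bM^2}\prod_a(1+e^My_a). \tag{A.4}$$

Let $\tau=\lambda/n$ and $\theta\ge e$. We claim that

$$1+\theta\Big(\prod_a(1+e^My_a)-1\Big)\le e^{(M-\tau)_++b(M-1)_+}\prod_a(1+\theta e^\tau y_a). \tag{A.5}$$

Indeed, for a monomial of degree $k\in\{1,\dots,b\}$ in the $y_a$, the ratio of its coefficient on the left to its coefficient in the last product is

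$$e^{M-\tau}(e^{M-\tau}/\theta)^{k-1}\le e^{M-\tau}e^{(k-1)(M-1)}.$$

The constant terms also satisfy the inequality, which proves (A.5).

For $y,z\ge0$ we have $1+\theta(y+z+yz)\le(1+\theta y)(1+z)^\theta$. Also $(M-t)_+\le M^2/(4t)$ for $t>0$. Combining these facts with (A.4) and (A.5),

$$\log(1+\theta d(\Psi_J))\le\Big(\frac1{4\tau}+10b\theta\Big)M_J^2+\sum_a\log(1+\theta e^\tau d(\Psi_{J_a})).$$

Start with $\theta=e$ on the whole interval and iterate. At the singletons θ has reached $e^{1+\lambda}$, and there

$$\log(1+\theta d(\Psi_{\{i\}}))\le\theta\log(1+\|R_i\|).$$

This gives (2.3).

### Proof of Lemma 3

We use the classical square root of the summation matrix. Let $c_k=4^{-k}\binom{2k}k$ be the coefficients of $(1-z)^{-1/2}$. Then $\sum_{j\le k}c_jc_{k-j}=1$. Since $c_k^2\le1/(\pi k)$ for $k\ge1$, we have $\sum_{k<b}c_k^2\le\gamma_b$.

Put $V_j=S_{j\ell}-S_{(j-1)\ell}$ and $W_a=\sum_{j=1}^ac_{a-j}V_j$. Then $S_{a\ell}=\sum_{j=1}^ac_{a-j}W_j$, so

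$$\max_{a\le b}\|S_{a\ell}\|_F^2\le\gamma_b\sum_{j\le b}\|W_j\|_F^2 .$$

Write $s(m)=E\|S_m\|_F^2$ and $k=|i-j|$. Stationarity and (2.1) give

$$E\,\mathrm{tr}(V_i'V_j)=\tfrac12\big[s((k+1)\ell)+s(|k-1|\ell)-2s(k\ell)\big]=\ell(\sigma^2\delta_{ij}+o(1)).$$

Thus $E\|W_j\|_F^2\le\ell(\gamma_b\sigma^2+o(1))$, and (2.4) follows.

### Proof of Lemma 4

All limits are taken as μ → 0 with β and ρ fixed.

*The path.* Put $U=L/\Lambda$ and $a=L^{-1/2}$. Obtain $w$ and $W$ by rounding up to multiples of four the respective numbers

$$\frac{2e^U}\kappa,\qquad \frac{\rho\pi^2\Lambda^2}{4\beta\kappa^2L^2}.$$

Then $D:=\log(W/w)-U\sim L$, $we^U<We^{-U}$, $\kappa^2W\to0$ and $\kappa^2w=o(a^3)$. Define, by continuity at zero,

$$p(t)=\frac{\Lambda}{\kappa DU}\int_0^U\Big[\log^+\frac{We^{-u}}{|t|}-\log^+\frac{we^u}{|t|}\Big]du .$$

This function vanishes for $|t|\ge W$ and equals $\Lambda/\kappa$ for $|t|\le w$. The integrand has derivative $-1/t$ on $we^u<|t|<We^{-u}$ and zero elsewhere. Hence $p$ is nonincreasing in $|t|$, and $\dot p$ has supremum and total variation $o(1)$. For $0<|t|\le W$,

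$$1\le e^{2\kappa p(t)}\le(W/|t|)^{2\Lambda/D}\le(W/|t|)^{1/2}. \tag{A.6}$$

Choose τ at random so that $\log(\kappa\tau)$ is uniform on $[0,U]$, and put $s=a/\kappa$. During $[-2\tau,2\tau]\subset[-w,w]$, let $y(t)$ travel at constant speed round the square

$$(0,0)\to(s,0)\to(s,s)\to(0,s)\to(0,0).$$

At other times let $y(t)=0$. Its speed is at most $a$. Set $x(t)=(p(t),0)+y(t)$.

*The letters.* At each multiple of four in $[-W,W]$, round each coordinate of $x$ to a neighbouring even integer, independently and without bias. An even integer is left unchanged. Successive rounded values differ by at most four. Realize each difference as a sum of four signs, arranged in an independent uniformly random order. We call the resulting string of $2W$ letters a *pulse*.

The word consists of $n=2\lceil L\rceil$ independent pulses, with the two coordinates exchanged in every second pulse. Each coordinate of each pulse is multiplied by its own independent fair sign. The spectra of the word are then the averages of those of its pulses.

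*The spectra.* Consider an unexchanged pulse before the signs are applied, and condition on τ. Letters in nonadjacent groups of four are independent. The fluctuations about the conditional means therefore contribute at most 12 to each spectrum.

For $c=1,2$, the conditional mean of $\epsilon^c_k$ is the average of $\dot x^c$ over its group. The mean of $\epsilon^3_k$ is the product of these two means, and vanishes outside at most four groups. Thus $h^3\le12+o(1)$.

For $c=1,2$, let $m^c(\omega)$ be the Fourier sum of the conditional means. Note that $\sqrt W$ has order $\Lambda/(\mu L)$. If $|\omega|>\mu^{1/2}$, summation by parts gives $m^c=O(\mu^{-1/2})=o(\sqrt W)$. If $|\omega|\le\mu^{1/2}$, then, since $x$ has total variation $O(\Lambda/\mu)$,

$$m^c(\omega)-\int e^{i\omega t}dx^c(t)=O(\mu^{-1/2}\Lambda)=o(\sqrt W).$$

The contribution of the square to this integral has modulus at most $4s\min(|\omega|\tau,1/(|\omega|\tau))$. Its mean square over τ is therefore at most $16s^2/U=o(W)$.

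For the peak, with $\mathrm{Si}(z)=\int_0^zt^{-1}\sin t\,dt$, we have

$$\Big|\int e^{i\omega t}dp\Big|=\frac{2\Lambda}{\kappa D}\,\Big|\frac1U\int_0^U\big[\mathrm{Si}(|\omega|We^{-u})-\mathrm{Si}(|\omega|we^u)\big]du\Big|. \tag{A.7}$$

For $z>0$, $0\le\mathrm{Si}(z)\le\pi/2+(2/z)\mathbf 1\{z\ge1\}$. Each of the two averages in (A.7) thus lies in $[0,\pi/2+2/U]$. The square of (A.7), divided by $2W$, is consequently at most $2\beta/\rho+o(1)$. It is $o(1)$ for $|\omega|<\mu^3$, because $\mathrm{Si}(z)\le z$.

All these estimates are uniform in ω. Each coordinate carries the peak in half of the pulses, and (3.4) follows.

*The matrix of a pulse.* Let $V_i$ be the transition matrix of $\dot V=\kappa Z(\dot x)V$ across group $i$. Let $Y_i=O(\kappa)$ be $\kappa Z$ applied to the rounding error at the end of that group. The four letters of the group have product

$$e^{Y_i}(V_i+O(\kappa^2))e^{-Y_{i-1}}.$$

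The rounding errors vanish at $\pm W$, so the pulse has matrix $\prod_i(V_i+O(\kappa^2))$.

Outside $[-w,w]$, writing $p_i$ for the value of $p$ at the end of group $i$,

$$V_i+O(\kappa^2)=e^{\kappa p_iZ_1}\big(I+O(\kappa^2e^{2\kappa p_i})\big)e^{-\kappa p_{i-1}Z_1}.$$

By (A.6) these errors sum to $O(\kappa^2W)=o(1)$. The rise therefore has matrix $e^{\Lambda Z_1}(I+o(1))$, and the descent has matrix $(I+o(1))e^{-\Lambda Z_1}$.

On $[-w,w]$ we have $\prod\|V_i\|\le e^{4a}$, so the product there is

$$e^{-aZ_2}e^{-aZ_1}e^{aZ_2}e^{aZ_1}+O(\kappa^2w)=I+2a^2(e_2e_1'-e_1e_2')+O(a^3).$$

The map $V\mapsto e^{-\Lambda Z_1}Ve^{\Lambda Z_1}$ multiplies the (2,1) entry by $L^2$ and enlarges no other entry. Uniformly over the random choices, the pulse thus has matrix

$$2L(e_2e_1'+o(1)). \tag{A.8}$$

*The growth of the word.* After the signs are applied, (A.8) becomes $2L(\pm fg'+o(1))$, where $(f,g)$ is $(e_2,e_1)$ or $(e_1,e_2)$ with equal probabilities. Exchange of coordinates is conjugation by $(Z_1+Z_2)/\sqrt2$, and replaces $e_1,e_2$ by $(e_1\pm e_2)/\sqrt2$.

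Say that a pulse *captures* its incoming vector $v$ if $|g'v|\ge|v|/2$. Each pulse does so with conditional probability at least 1/2. A capture multiplies the length by at least $L/2$ and leaves the direction within $o(1)$ of $\pm f$. The next pulse uses the other basis, and so captures with certainty. The expected total number of failures is therefore at most one.

A pulse has determinant $(1-2\kappa^2)^{2W}=1-o(1)$, so by (A.8) a failure multiplies the length by at least $1/(4L)$. For every unit $v$, then,

$$E\log|\Pi v|\ge(n-1)\log(L/2)-\log(4L)=(1-o(1))n\Lambda .$$

Since $\ell=2Wn$ and $\kappa^2\sim\mu^2/8$, this is (3.5).

### Proof of Lemma 5

Write $\langle g\rangle$ for the mean of $g$ over the circle, and normalize convolutions by this mean. Let $F_\ell(\omega)=\ell^{-1}|\sum_{k=1}^\ell e^{ik\omega}|^2$ be the Fejér kernel. Every spectrum has mean one, so (3.6) implies $\sum\rho_j\le2\eta$.

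Choose a multiple $q$ of four with $6/(q-1)<(1-\beta)/4$. Add, with weight $\rho_*=(1+\beta)/2$, the word which contains each letter $q/4$ times in uniformly random order. Each of its spectra equals $(q-F_q)/(q-1)$.

As $F_q(0)=q$, we can choose $\eta<(1-\beta)/56$ so that $\rho_*F_q/(q-1)\ge\beta$ on $[-\eta,\eta]$. The functions

$$g^c=\frac{\rho_*F_q}{q-1}+2\eta-\sum_j\rho_jh_j^c$$

are even, bounded, continuous away from zero and at least η. Their means are at most $1/(q-1)+2\eta$. We shall add words which contribute $g^c$, up to a constant, to the $c$-th weighted spectrum.

Let $g$ be even, bounded and continuous away from zero, with positive infimum. Choose an even continuous φ with $0\le\varphi\le g/2$ and $\langle\varphi\rangle\ge\langle g\rangle/3$. By Fejér's theorem, $\varphi*F_\ell\le3g/4$ for some ℓ. Then $g-\varphi*F_\ell$ has the same properties as $g$ and at most two thirds of its mean. Iteration gives

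$$g=\sum_k\varphi_k*F_{\ell_k}\ \text{ in }L^1,\qquad \sum_k\langle\varphi_k\rangle=\langle g\rangle .$$

For each term $\varphi*F_\ell$ in the expansion of $g^c$, form a word of length ℓ as follows. Draw a frequency Ω with density proportional to φ, and an independent uniform phase Θ. Given these, let the $\epsilon_k^c$ be independent with means $\cos(k\Omega+\Theta)$. Let one of the other two sign sequences consist of independent fair tosses. This determines the letters, and the required symmetry holds.

The $c$-th spectrum of this word is $\frac12+(\varphi*F_\ell)/(2\langle\varphi\rangle)$, and the other two equal one. Give it weight $2\langle\varphi\rangle$. The total weight now used is at most

$$2\eta+\rho_*+6\big(1/(q-1)+2\eta\big)<1 .$$

Assign the remainder to the word consisting of one uniform letter.

For each $c$, the weighted sum of all the spectra is constant almost everywhere. Since different words are independent and centred, its $k$-th Fourier coefficient is $E\epsilon_0^c\epsilon_k^c$. This correlation therefore vanishes for $k\ne0$. The symmetry of the words also gives $E\epsilon_0^c=0$, and $E\epsilon_0^c\epsilon_k^{c'}=0$ for $c\ne c'$. The functions $1,\epsilon^1,\epsilon^2,\epsilon^3$ span all functions of a letter, so the letters are uniform and pairwise independent.

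## REFERENCES

Bennett, G. (1977). Schur multipliers. *Duke Math. J.*, 44, 603–639.

Bitmead, R.R., B.D.O. Anderson and T.S. Ng (1984). Convergence rate determination for gradient-based adaptive estimators. *Proc. IFAC World Congress*, Budapest, Vol. X.

Comtet, A., J.M. Luck, C. Texier and Y. Tourigny (2013). The Lyapunov exponent of products of random 2×2 matrices close to the identity. *J. Stat. Phys.*, 150; arXiv:1208.6430.

Guo, L. and L. Ljung (1995). Exponential stability of general tracking algorithms. *IEEE Trans. Automat. Contr.*, 40, 1376–1387.

Huang, J., I. Kontoyiannis and S.P. Meyn (2002). The ODE method and spectral theory of Markov operators. In *Stochastic Theory and Control*, Springer, Berlin.

Lewko, A. and M. Lewko (2012). Estimates for the square variation of partial sums of Fourier series and their rearrangements. *J. Funct. Anal.*, 262, 2561–2607.

Lyons, T.J. and D. Yang (2013). The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example: an improvement of Menshov–Rademacher theorem. *J. Funct. Anal.*, 265; arXiv:1109.1072.

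Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14, 1152–1167.

Moustakides, G.V. (1998). Exponential convergence of products of random matrices: application to adaptive algorithms. *Int. J. Adapt. Control Signal Process.*, 12, 579–597.

Narayanan, S. (2018). Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.
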